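# Light tails or large maxisets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much adaptivity is compatible with exponential deviation bounds, in the Gaussian white noise model on the circle with a compactly supported wavelet basis. A necessary and sufficient condition shows that, in this setting, no estimator satisfies the exponential oracle inequality of Kerkyacharian and Picard with their bias functional and stopping sequence. For $L_p$ oracle inequalities, $2\le p<\infty$, the best possible tail is $\exp(-z^{4/p})$. We then ask for the $L_p$ rate $n^{-s/(1+2s)}$ together with pointwise tails $\exp(-z^a)$, $0<a\le2$, at that scale and outside a small fixed fraction of the points. Among the sets stable under shrinking the wavelet coefficients and permuting them within levels, we find the largest on which this is possible. For $a<2$ it is a weak Besov body with integrability index $p/(1+(2-a)s)$. For $a=2$ it is the maxiset of linear estimators. Exact constrained minimax rates follow for Besov balls of smoothness $s$ and integrability $r>1/s$, and for functions of bounded variation under $L_2$ loss.

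*Keywords:* deviation inequalities; lower bounds; maxisets; oracle inequalities; weak Besov spaces

## 1. Introduction

In Gaussian noise, a linear estimator has Gaussian errors. Thresholding and local bandwidth selection converge faster on functions of inhomogeneous smoothness (Donoho *et al.* 1996; Lepski *et al.* 1997), because they decide from the data where to use a fine resolution. These decisions are occasionally wrong, and a wrong one can produce an error far above the usual size. A risk bound shows that such accidents are rare enough for one given moment. It does not say how rare they can be made.

Kerkyacharian and Picard (2002), hereafter KP, describe the gain from nonlinearity through the *maxiset*, the set of functions at which a procedure attains a given rate. Linear methods have Besov bodies as maxisets, whereas a local oracle inequality guarantees a maxiset containing a weak Besov body, subject to a minimal regularity condition. KP prove local oracle inequalities of finite order for three procedures. They also define a stronger version with sub-Gaussian tails (their Definition 5) and derive a maxiset result from it (their Proposition 4), but exhibit no procedure satisfying it.

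Our first purpose is to see how far their inequalities can be strengthened in this direction. We work throughout with Gaussian white noise and wavelet projections. For the bias functional of KP, we give an exact criterion for a local oracle inequality with tails $\exp(-z^a)$ on a Hölder body. At their normalization, sub-Gaussian tails are possible if and only if the finest approximation space has dimension $O(\log n)$. Their Proposition 4 requires a power of $n$, so its hypothesis cannot be met in this setting. For the $L_p$ norm, $2\le p<\infty$, we find the optimal deviation bound at all confidence levels. Its tail is $\exp(-z^{4/p})$.

Our second and main purpose is to show that light tails are costly even when the target rate is known. Suppose that an estimator attains the $L_p$ rate $n^{-s/(1+2s)}$ uniformly on a set $\Theta$, and that at most points its error has tails $\exp(-z^a)$ at this scale. If $\Theta$ is stable under shrinking the coefficients and permuting them within levels, we prove that it lies in a weak Besov space with index

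$$q=\frac{p}{1+(2-a)s}\qquad(0<a<2),$$

and in the Besov space $\mathcal B_{s,p,\infty}$ if $a=2$. Explicit estimators attain these bounds. The linear and thresholding maxisets of KP thus appear as the two ends of one scale, indexed by the tail of the error. For example, on a ball of functions of bounded variation, the best $L_2$ rate under the tail constraint is $n^{-1/3}$ for $a\le1$ and $n^{-1/(2+a)}$ for $1\le a\le2$. The minimax rate is compatible with exponential tails, and with no larger exponent.

Our basic change of measure is the one by which Lepski (1990) and Brown and Low (1996) obtained the logarithmic price of pointwise adaptation. Cai and Low (2005) and Cai *et al.* (2007) studied conflicts between local and global mean squared errors. Closest to our Section 3 is the work of Hoffmann *et al.* (2015), who bound the decay of posterior tails from below by a modulus of continuity and find a polynomial barrier in the sup norm. The $L_p$ selection rule of Goldenshluger and Lepski (2009) is tuned to one confidence level. The distinction between one level and all levels was brought out, for estimating a mean, by Devroye *et al.* (2016). Upper limits on maxisets are known for particular families of shrinkage rules (Autin *et al.* 2006), while ours apply to arbitrary estimators. To our knowledge, the dependence of maxisets and minimax exponents on the tail has not been determined before.

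Section 2 introduces the model. Section 3 treats oracle inequalities, and Section 4 maxisets. Section 5 computes the constrained minimax rates and compares them with the classical ones.

## 2. The model and the tails of an estimator

### 2.1. White noise and wavelets

We observe

$$\mathrm dY_t=f(t)\,\mathrm dt+n^{-1/2}\,\mathrm dW_t,\qquad t\in[0,1),\quad f\in L_2,$$

and identify $[0,1)$ with the circle. Estimators are jointly measurable in the data and the point, and $|B|$ denotes Lebesgue measure. The letters $C,c$ stand for positive constants which may change from line to line.

Let $\{1\}\cup\{\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ be the periodized orthonormal basis generated by a bounded, compactly supported wavelet. We use only the following property. For some $A\ge1$ and some arcs $S_{jk}$,

$$|\psi_{jk}|\le A2^{j/2}1_{S_{jk}},\qquad |S_{jk}|\le A2^{-j},\qquad \sum_k1_{S_{jk}}\le A. \tag{1}$$

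The Haar basis has $A=1$. Put $c_0=1/(2A^2)$ and $G_{jk}=\{|\psi_{jk}|\ge c_02^{j/2}\}$. Since $1=\|\psi_{jk}\|_2^2\le c_0^2A+A^22^j|G_{jk}|$, we have, for $p\ge1$,

$$|G_{jk}|\ge c_02^{-j},\qquad \|\psi_{jk}\|_p\ge c_0^2\,2^{j(1/2-1/p)}. \tag{2}$$

Write $\beta_{jk}=\int f\psi_{jk}$ and $\hat\beta_{jk}=\int\psi_{jk}\,\mathrm dY=\beta_{jk}+n^{-1/2}\xi_{jk}$, where the $\xi_{jk}$ are independent standard normal variables. The *height* of a coefficient and the noise at level $j$ are

$$h_{jk}=2^{j/2}|\beta_{jk}|,\qquad \sigma_j=2^{j/2}n^{-1/2}.$$

By (1),

$$\Big\|\sum_k\beta_{jk}\psi_{jk}\Big\|_p\le A^2\Big(2^{-j}\sum_kh_{jk}^p\Big)^{1/p}. \tag{3}$$

Let $V_j$ be the span of $1$ and the $\psi_{ik}$ with $i<j$. Let $E_j$ be the orthogonal projection onto $V_j$, and $\hat E_j$ the corresponding projection estimator. The variance of $\hat E_j(x)$ is at most $A^3\sigma_j^2$. As in KP, the Besov bodies are

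$$\mathcal B_{s,p,\infty}(M)=\{f\in L_2:\ \|E_jf-f\|_p\le M2^{-js}\text{ for all }j\ge0\},$$

with the supremum over all points when $p=\infty$.

### 2.2. Tails

For $0<a\le2$ and a random variable $X$, set

$$\|X\|_{a,f}=\sup_{m\ge1}m^{-1/a}(\mathrm E_f|X|^m)^{1/m}.$$

This is a norm. If it is at most 1, then $P_f(|X|>e\,y^{1/a})\le e^{-y}$ for all $y\ge1$. Conversely, this tail bound implies $\|X\|_{a,f}\le C_a$.

**Lemma 1.** *Let $f,g\in L_2$ and $u=\sqrt n\,\|f-g\|_2$.*

(i) *If $P_g(\Omega)\ge1/2$, then $P_f(\Omega)\ge e^{-u^2}/4$.*

(ii) *Let $d$ be an $L_p$ norm or the modulus of the value at a point, and let $0<D=d(f-g)<\infty$. If $\mathrm E_g\,d(\hat f-g)\le D/4$, then*

$$\|d(\hat f-f)\|_{a,f}\ge\frac D8(1+u^2)^{-1/a}.$$

**Proof.** The Cauchy–Schwarz inequality gives $P_g(\Omega)^2\le P_f(\Omega)\,\mathrm E_f(\mathrm dP_g/\mathrm dP_f)^2=P_f(\Omega)e^{u^2}$, which proves (i). For (ii), take $\Omega=\{d(\hat f-g)\le D/2\}$. Markov's inequality gives $P_g(\Omega)\ge1/2$, and $d(\hat f-f)\ge D/2$ on $\Omega$. Now use the moment of order $m=1+u^2$, noting that $(e^{-u^2}/4)^{1/m}\ge1/4$. □

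## 3. Oracle inequalities with exponential tails

### 3.1. Local oracle inequalities

Fix $\gamma,M>0$ and $\mathcal V=\mathcal B_{\gamma,\infty,\infty}(M)$. Let $t_n\in(0,1]$ tend to zero, and let the integers $J_n\ge0$ tend to infinity. The bias functional and the oracle level of KP are

$$\tilde F(f)(j,x)=\sup_{i\ge j}2^{-i/2}|E_if(x)-f(x)|,\qquad j_n^*(x)=\min\{j:\tilde F(f)(j,x)\le t_n\}.$$

**Definition 1.** *The sequence $\hat f_n$ satisfies a local oracle inequality with tails of order $a$ if there are $C,c,z_0>0$ such that, for all $n\ge1$, $f\in\mathcal V$, $0\le j\le J_n$ and $z\ge z_0$,*

$$P_f\Big\{\sup_{x:\,j_n^*(x)=j}|\hat f_n(x)-f(x)|\ge z\,2^{j/2}t_n\Big\}\le C\exp(-cz^a). \tag{4}$$

For $a=2$ and $t_n=(\log n/n)^{1/2}$, this is inequality (15) in Definition 5 of KP. The other condition in that definition does not involve the estimator.

**Theorem 1.** *Let $0<a\le2$ and $D_n=\min\{2^{J_n},\,t_n^{-2/(1+2\gamma)}\}$. A sequence satisfying Definition 1 exists if and only if*

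$$\liminf_{n\to\infty}\ nt_n^2\,D_n^{-a/2}>0. \tag{5}$$

*In particular, for $t_n=(\log n/n)^{1/2}$ it exists if and only if $2^{J_n}=O((\log n)^{2/a})$.*

**Proof.** Write $t=t_n$, and suppose first that (4) holds. Choose $L\ge z_0$ with $C\exp(-cL^a)\le1/2$, and put $B=4L/c_0$. Let $k$ be the largest integer not exceeding $J_n$ such that $ABt\,2^{(k-1)(\gamma+1/2)}\le M$. For large $n$ we have $k\ge1$ and $2^k\asymp D_n\to\infty$.

The function $g=Bt\,\psi_{k-1,0}$ belongs to $\mathcal V\cap V_k$, so its oracle level is at most $k$ everywhere. Fix $x\in G_{k-1,0}$. Then $|g(x)|\ge2L2^{k/2}t$, and (4) gives

$$P_g\{|\hat f_n(x)|\ge L2^{k/2}t\}\ge1/2.$$

The oracle level of the zero function is zero. Lemma 1 and (4) therefore yield

$$\tfrac14\exp(-B^2nt^2)\le P_0\{|\hat f_n(x)|\ge L2^{k/2}t\}\le C\exp(-cL^a2^{ka/2}), \tag{6}$$

which implies (5).

Conversely, assume (5). Let $\ell\ge0$ be the least integer with $M2^{-\ell(\gamma+1/2)}\le t$, and now put $k=\min(J_n,\ell)$. Then $nt^2\ge c2^{ka/2}$. Since $j_n^*\le\ell$ on $\mathcal V$, only the levels $j\le k$ matter in (4). We use Lepski's rule $\hat f_n(x)=\hat E_{\hat j(x)}(x)$, where $\hat j(x)$ is the least $j\le k$ such that

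$$|\hat E_j(x)-\hat E_i(x)|\le4t2^{i/2}\qquad\text{for all }j\le i\le k.$$

Set $Z=\max_{i\le k}2^{-i/2}\|\hat E_i-E_if\|_\infty$. By (1), $Z$ is at most $Cn^{-1/2}$ times the largest modulus of $2^k$ standard normal variables.

Suppose that $j_n^*(x)=j\le k$. Then $|\hat E_i(x)-f(x)|\le(t+Z)2^{i/2}$ for $j\le i\le k$. If $Z\le t$, it follows that $\hat j(x)\le j$, and the error at $x$ is at most $6t2^{j/2}$. If $Z>t$, comparison with $\hat E_k(x)$ bounds the error by $6Z2^{k/2}$. For $z>6$, the event in (4) thus forces $Z\ge tw$, where $w=\max(1,z2^{-k/2}/6)$. Its probability is at most $2^{k+1}\exp(-cnt^2w^2)$. Finally,

$$nt^2w^2\ge c2^{ka/2}w^a=c\max(2^{k/2},z/6)^a\ge c'(2^{ka/2}+z^a),$$

and the first term absorbs the factor $2^{k+1}$. □

**Remarks.** The necessity of (5) uses a single point $x$, so the supremum in (4) is not the source of the difficulty. It also holds for every functional $F$ such that $F(f)(j,\cdot)=0$ when $f\in V_j$. This includes the functionals $F^L$, $F^T$ and $F^H$ of KP.

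If no stopping level is imposed, (5) says that the smallest possible normalization is $t_n\asymp n^{-(1+2\gamma)/(a+2+4\gamma)}$. The factor $\sqrt{\log n}$ must therefore be replaced by a power of $n$.

### 3.2. $L_p$ oracle inequalities

Let $2\le p<\infty$. The $L_p$ oracle level of KP is

$$j_n(f)=\min\{j:\ \|E_if-f\|_p\le\sigma_i\text{ for all }i\ge j\}.$$

For a stopping level $J\in\{1,2,\ldots,\infty\}$ and $y\ge1$, put

$$\Phi_J(y)=\sqrt y\,\min(y^{p/2},2^J)^{1/2-1/p},\qquad\text{so that }\Phi_\infty(y)=y^{p/4}.$$

**Theorem 2.** *Let $2\le p<\infty$.*

(i) *There is an estimator, not depending on $y$, such that for all $y\ge1$ and all $f$ with finite $j_n(f)\le J$,*

$$P_f\{\|\hat f-f\|_p>C(\sigma_{j_n(f)}+n^{-1/2}\Phi_J(y))\}\le e^{-y}.$$

(ii) *If an estimator satisfies $P_f\{\|\hat f-f\|_p\le L\sigma_{j_n(f)}\}\ge1/2$ for all these $f$, then*

$$P_0\{\|\hat f\|_p\ge c\,n^{-1/2}\Phi_J(y)\}\ge e^{-y}\qquad\text{for all }y\ge y_0.$$

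*Here $C$ depends only on $A,p$, while $c$ and $y_0$ depend only on $A,p,L$.*

**Proof.** (i) The variable $Z_i=\|\hat E_i-E_if\|_p$ has mean at most $C\sigma_i$. On $V_i$ we have $\|v\|_\infty\le C2^{i/2}\|v\|_2$, and hence $\|v\|_p\le C2^{i(1/2-1/p)}\|v\|_2$. Thus $Z_i$ is a Lipschitz function of the standard normal coefficients, with constant $C\sigma_i2^{-i/p}$.

Apply Gaussian concentration with probability $e^{-y-i-1}$ at level $i$, and use $i+1\le C2^{2i/p}$. With probability at least $1-e^{-y}$,

$$Z_i\le C_1\sigma_i\max(1,\sqrt y\,2^{-i/p})\qquad\text{for all }i. \tag{7}$$

Take $\hat f=\hat E_{\hat j}$, where $\hat j$ is the least $j\le J$ such that $\|\hat E_j-\hat E_i\|_p\le2(C_1+1)\sigma_i$ for all integers $i$ between $j$ and $J$. Put $\hat j=0$ if there is none.

Assume (7), and let $j_y$ be the least integer with $2^{j_y}\ge y^{p/2}$. If $j_y\le J$, then $j=\max(j_n(f),j_y)$ passes the test. The loss is then at most $3(C_1+1)\sigma_j$, and $2^{j_y/2}\le\sqrt2\,\Phi_J(y)$. If $j_y>J$, comparison with $\hat E_J$ bounds the loss by $C\sigma_J\sqrt y\,2^{-J/p}=Cn^{-1/2}\Phi_J(y)$.

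(ii) Put $B=6L/c_0^2$ and let $y\ge\max(3,2B^2)$. Let $k\ge1$ be the largest integer not exceeding $J$ with $B2^{k/p}\le\sqrt y$. Take $g=(y/2n)^{1/2}\psi_{k-1,0}$. Then $j_n(g)\le k$ and, by (2),

$$\|g\|_p\ge\tfrac12c_0^2(y/2n)^{1/2}2^{k(1/2-1/p)}\ge2L\sigma_k.$$

Hence $P_g\{\|\hat f\|_p\ge\|g\|_p/2\}\ge1/2$. By Lemma 1, the same event has $P_0$-probability at least $e^{-y/2}/4\ge e^{-y}$. Since $2^k\ge c\min(y^{p/2},2^J)$, we also have $\|g\|_p\ge cn^{-1/2}\Phi_J(y)$. □

Tails lighter than $\exp(-z^{4/p})$ remain possible over a limited range of smoothness.

**Corollary 1.** *Let $2\le p<\infty$, $0<a\le2$ and $0<s_1<s_2$. There is a sequence $\hat f_n$ such that*

$$\sup_{f\in\mathcal B_{s,p,\infty}(1)}\big\|\,\|\hat f_n-f\|_p\big\|_{a,f}=O(n^{-s/(1+2s)})\qquad\text{for every }s\in[s_1,s_2]$$

*if and only if*

$$\Big(1-\frac4{ap}\Big)(1+2s_2)\le1+2s_1. \tag{8}$$

**Proof.** Let $J\ge1$ be least with $2^J\ge n^{1/(1+2s_1)}$. On $\mathcal B_{s,p,\infty}(1)$, $s\ge s_1$, we have $j_n(f)\le J$ and $\sigma_{j_n(f)}\le Cn^{-s/(1+2s)}$. Also,

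$$\sup_{y\ge1}y^{-1/a}\Phi_J(y)=2^{(J/2)(1-4/(ap))_+}.$$

Under (8), this is $O(n^{1/(2+4s_2)})$. Theorem 2(i) then proves sufficiency.

For necessity, put $\rho^{(i)}=n^{-s_i/(1+2s_i)}$, and let $L\rho^{(1)}$ bound the expected loss on $\mathcal B_{s_1,p,\infty}(1)$. Take the largest $k$ with $4L\rho^{(1)}\le2^{-ks_1}$, and the multiple $g$ of $\psi_{k0}$ with $\|g\|_p=4L\rho^{(1)}$. Then $g\in\mathcal B_{s_1,p,\infty}(1)$, $2^k\asymp n^{1/(1+2s_1)}$ and, by (2), $n\|g\|_2^2\le C2^{2k/p}$. Lemma 1(ii) with $f=0$ gives $\rho^{(2)}\ge c\rho^{(1)}2^{-2k/(ap)}$. Comparing the powers of $n$ gives (8). □

## 4. Maxisets under a tail constraint

The obstructions in Section 3 came from the high accuracy required at the zero function. We now require the same accuracy at every function, and allow the estimator to know it. From here on, $1\le p<\infty$.

### 4.1. Definitions and main result

Put $\eta=c_0/(4A)$. For the Haar basis, $\eta=1/8$.

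**Definition 2.** *An estimator $\hat f$ is $(a,\rho)$-accurate at $f$ if*

$$\mathrm E_f\|\hat f-f\|_p^p\le\rho^p\qquad\text{and}\qquad\big|\{x:\|\hat f(x)-f(x)\|_{a,f}>\rho\}\big|\le\eta.$$

*For $s>0$, let $\rho_n=n^{-s/(1+2s)}$. We denote by $MS_a(\hat f_n,p,s)(T)$ the set of $f\in L_2$ at which $\hat f_n$ is $(a,T\rho_n)$-accurate for every $n$.*

Without the second condition, this is the usual maxiset. Our upper bounds control the stronger quantity

$$R_a(\hat f,f)=\Big(\int\|\hat f(x)-f(x)\|_{a,f}^p\,\mathrm dx\Big)^{1/p}.$$

By Fubini's theorem and Markov's inequality, $R_a\le\rho$ implies $(a,C\rho)$-accuracy.

Any single function lies in the maxiset of a constant estimator. A bound valid for all estimators must therefore concern sets with some invariance.

**Definition 3.** *A set $\Theta\subset L_2$ is symmetric if it is stable under permuting the $\beta_{jk}$ within each level, and under multiplying each $\beta_{jk}$ by its own factor in $[-1,1]$.*

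For $0<a<2$, put $\kappa=1/(2-a)$ and

$$Q_f(\lambda)^p=\sum_{j\ge0}(\lambda2^{\kappa j})^p\,2^{-j}\,\#\{k:h_{jk}>\lambda2^{\kappa j}\}.$$

For $f\in L_2$ this sum has finitely many non-zero terms, because $\kappa>1/2$. Define the symmetric sets

$$\mathcal W_a(s,p)(M)=\{f\in L_2:\ Q_f(\lambda)\le M\lambda^{s/(s+\kappa)}\text{ for }0<\lambda\le1\}.$$

With $q=p/(1+(2-a)s)$, the condition reads

$$\sup_{0<\lambda\le1}\lambda^q\sum_{j\ge0}2^{j(\kappa p-1)}\#\{k:|\beta_{jk}|>\lambda2^{j(\kappa-1/2)}\}\le M^p. \tag{9}$$

At the limiting value $a=0$, this is the weak Besov condition $\mathcal W^*(p,q)$ of KP and Cohen *et al.* (2001). Weighted spaces of this kind come from restricted nonlinear approximation (Cohen *et al.* 2000; see also Kerkyacharian and Picard 2000). For $a=2$ we set $\mathcal W_2(s,p)(M)=\mathcal B_{s,p,\infty}(M)$.

**Theorem 3.** *Let $1\le p<\infty$, $s>0$ and $0<a\le2$.*

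(i) *There is a sequence $\hat f_n^a$, depending on $s$ and $a$ but not on $p$, such that for every $M$ there is a $T$ with $\mathcal W_a(s,p)(M)\subset MS_a(\hat f_n^a,p,s)(T)$. In fact, $R_a(\hat f_n^a,f)=O(\rho_n)$ uniformly on this body.*

(ii) *Let $\hat f_n$ be any sequence of estimators. If a symmetric set $\Theta$, bounded in $L_2$, is contained in $MS_a(\hat f_n,p,s)(T)$, then $\Theta\subset\mathcal W_a(s,p)(M)$ for some $M$.*

(iii) *If $p>1$, the usual maxiset of $\hat f_n^a$ is exactly $\bigcup_M\mathcal W_a(s,p)(M)$. That is, $f\in L_2$ belongs to this union if and only if $\sup_n\rho_n^{-p}\mathrm E_f\|\hat f_n^a-f\|_p^p<\infty$.*

The symmetric set generated by one function is bounded in $L_2$. So even without boundedness, (ii) places $\Theta$ inside the space $\bigcup_M\mathcal W_a(s,p)(M)$.

The theorem rests on two matching non-asymptotic bounds, whose constants depend only on $A,a,p$. For $a<2$, both involve

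$$\Lambda(\rho)=\rho\,(n\rho^2)^{-\kappa},\qquad\text{for which}\qquad\Lambda(\rho)2^{\kappa j}=\rho\,(\sigma_j/\rho)^{2\kappa}.$$

We shall use the identity $2\kappa-1=a\kappa$.

### 4.2. A lower bound for arbitrary estimators

Put $K=9\cdot2^{1/a}/c_0$.

**Proposition 1.** *Suppose that $\hat f$ is $(a,\rho)$-accurate at every point of a symmetric set $\Theta$, and let $f\in\Theta$.*

(i) *If $a<2$, then $Q_f(\Lambda(K\rho))\le C\rho$.*

(ii) *If $a=2$, then $(2^{-j}\sum_kh_{jk}^p)^{1/p}\le C\sigma_j$ at every level with $\sigma_j\ge K\rho$.*

The idea is that an estimator able to recover a coefficient will sometimes report it when it is absent. Coefficients can be placed anywhere, so these false alarms affect a fixed fraction of the circle, however few coefficients there are. Light tails therefore force the estimator to give up all the coefficients in a certain range of heights. The next lemma proves this under a single prior, so that the losses can be added over levels and heights.

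Let $g_0\in\Theta$ have non-negative wavelet coefficients. Suppose that finitely many are non-zero, and at most $\lceil2^{j-1}\rceil$ at level $j$. Obtain a random $g\in\Theta$ by applying independent uniform permutations $\pi_j$ to the levels of $g_0$. Write $\mathbf E$ for the average over these permutations, and $e_g(x)=\mathrm E_g|\hat f(x)-g(x)|$.

**Lemma 2.** *Under the hypothesis of Proposition 1, suppose that $g_0$ has exactly $m$ coefficients of height $H$ at level $j$, where*

$$H\ge\sigma_j,\qquad H(\sigma_j/H)^{2/a}\ge K\rho. \tag{10}$$

*Then*

$$\mathbf E\,|\{x:e_g(x)>c_0H/4\}|\ge\frac{c_0}{2A}\,m2^{-j}.$$

**Proof.** We may assume $m\ge1$. Fix the index $k_0$ of one of these coefficients and let $k=\pi_j(k_0)$. Let $g'\in\Theta$ be $g$ with its $(j,k)$ coefficient set to zero. Consider

$$U_g=\{x:e_g(x)>c_0H/4\},\qquad B_{g'}=\{x:\|\hat f(x)-g'(x)\|_{a,g'}>\rho\}.$$

For $x\in G_{jk}$ we have $|g(x)-g'(x)|\ge c_0H$, while $\sqrt n\|g-g'\|_2=H/\sigma_j\ge1$. If also $x\notin U_g$, then Lemma 1(ii) and (10) give

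$$\|\hat f(x)-g'(x)\|_{a,g'}\ge\frac{c_0H}8\Big(\frac{2H^2}{\sigma_j^2}\Big)^{-1/a}>\rho.$$

Thus $G_{jk}\subset U_g\cup B_{g'}$.

Conditionally on $g'$, the index $k$ is uniform over the zero coefficients of $g'$ at level $j$. There are at least $2^{j-1}$ of these. By the bounded overlap in (1),

$$\mathbf E|G_{jk}\cap B_{g'}|\le2^{1-j}A\,\mathbf E|B_{g'}|\le2^{1-j}A\eta=c_02^{-j-1}.$$

Conditionally on $g$, the index $k$ is uniform over the $m$ coefficients of height $H$ at level $j$. Hence

$$\mathbf E|G_{jk}\cap U_g|\le\frac Am\,\mathbf E|U_g|.$$

By (2), the two left-hand sides add up to at least $c_02^{-j}$. The lemma follows. □

**Proof of Proposition 1.** Consider finitely many triples $(j_i,H_i,m_i)$ as in Lemma 2, for the same $g_0$, with $H_{i+1}\ge\sqrt2H_i$. Summing a geometric series gives, at every $x$,

$$\sum_iH_i^p\,1\{e_g(x)>c_0H_i/4\}\le Ce_g(x)^p.$$

Jensen's inequality gives $\int e_g^p\le\rho^p$. Integrating and applying Lemma 2, we obtain

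$$\sum_iH_i^p\,m_i2^{-j_i}\le C\rho^p. \tag{11}$$

(i) Put $H_j=K\rho\,(\sigma_j/K\rho)^{2\kappa}$, a geometric sequence with ratio $2^\kappa>\sqrt2$. The levels with $\sigma_j<K\rho$ contribute at most $\sum H_j^p\le C\rho^p$ to $Q_f(\Lambda(K\rho))^p$. At all other levels (10) holds, since $H_j/\sigma_j=(\sigma_j/K\rho)^{a\kappa}\ge1$ and $H_j(\sigma_j/H_j)^{2/a}=K\rho$.

At each such level $j\le J$, let $N_j$ be the number of heights of $f$ exceeding $H_j$. Keep $\lceil N_j/2\rceil$ of these coefficients, make them positive and lower their heights to $H_j$. Set all other wavelet coefficients to zero. This defines an admissible $g_0\in\Theta$. Apply (11) and let $J\to\infty$.

(ii) When $a=2$ and $\sigma_j\ge K\rho$, condition (10) holds for every $H\ge\sigma_j$. Keep only the $\lceil2^{j-1}\rceil$ largest heights of $f$ at level $j$. They carry at least half of $\sum_kh_{jk}^p$. Discard those below $\sigma_j$, round the others down to the form $2^i\sigma_j$, and take positive signs. For the resulting $g_0$, (11) yields

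$$2^{-j}\sum_kh_{jk}^p\le2\sigma_j^p+C\rho^p\le C\sigma_j^p.\qquad\square$$

### 4.3. Thresholds that grow geometrically

Delyon and Juditsky (1996) removed logarithmic losses by letting the threshold grow like the square root of the distance to a critical level. Proposition 1 calls for geometric growth. For $a<2$ and $\rho\ge n^{-1/2}$, put $H_j=\Lambda(\rho)2^{\kappa j}$ and

$$\hat f_\rho=\hat E_0+\sum_{j\ge0}\sum_k\hat\beta_{jk}\,1\{2^{j/2}|\hat\beta_{jk}|>H_j\}\,\psi_{jk}. \tag{12}$$

The standardized thresholds $\tau_j=H_j/\sigma_j=(\sigma_j/\rho)^{a\kappa}$ grow geometrically. By the Borel–Cantelli lemma the sum is almost surely finite, so no stopping level is needed.

**Proposition 2.** *For $0<a<2$, $\rho\ge n^{-1/2}$ and $f\in L_2$,*

$$R_a(\hat f_\rho,f)\le C\Big(\rho+\sum_{i\ge1}Q_f(2^{-i}\Lambda(\rho))\Big).$$

**Proof.** Treat separately the cases $h_{jk}\le H_j/2$ and $h_{jk}>H_j/2$. In both, the error in the $(j,k)$ coefficient, multiplied by $2^{j/2}$, is at most

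$$3\min(h_{jk},H_j/2)+\sigma_j|\xi_{jk}|\,1\{|\xi_{jk}|>\tau_j/2\}.$$

Hence, for almost every $x$, $|\hat f_\rho(x)-f(x)|\le|\hat E_0-E_0f|+3A\,b(x)+A\,X(x)$, where

$$b=\sum_{j,k}\min(h_{jk},H_j/2)1_{S_{jk}},\qquad X=\sum_{j,k}\sigma_j|\xi_{jk}|\,1\{|\xi_{jk}|>\tau_j/2\}1_{S_{jk}}.$$

The first term has tail norm at most $Cn^{-1/2}\le C\rho$.

To bound $b$, define for $\lambda>0$

$$b_\lambda=\sum_{j,k}\lambda2^{\kappa j}\,1\{h_{jk}>\lambda2^{\kappa j}\}1_{S_{jk}}.$$

At any point, this sum has at most $A$ non-zero terms per level, and so is bounded by a constant times its largest term. Consequently $\|b_\lambda\|_p\le CQ_f(\lambda)$. Since $b\le2\sum_{i\ge1}b_{2^{-i}\Lambda(\rho)}$, we get $\|b\|_p\le C\sum_{i\ge1}Q_f(2^{-i}\Lambda(\rho))$.

For $X$, we sum over the levels at each fixed moment. For a standard normal $\xi$ and $m\ge1$, the Cauchy–Schwarz inequality gives

$$(\mathrm E|\xi|^m1\{|\xi|>\tau/2\})^{1/m}\le\sqrt{2m}\,e^{-\tau^2/(16m)}.$$

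Since $\sigma_j=\rho\tau_j^{2/a-1}$, Minkowski's inequality yields

$$(\mathrm EX(x)^m)^{1/m}\le C\rho\,m^{1/a}\sum_{j\ge0}\Big(\frac{\tau_j}{\sqrt m}\Big)^{2/a-1}e^{-\tau_j^2/(16m)}.$$

The last sum is bounded uniformly, because the $\tau_j$ are geometric with ratio $2^{a\kappa/2}$ and $2/a-1>0$. Thus $\|X(x)\|_{a,f}\le C\rho$ for every $x$. □

For $a=2$ we use projection estimators, which satisfy

$$R_2(\hat E_j,f)\le C\sigma_j+\|E_jf-f\|_p. \tag{13}$$

### 4.4. Proof of Theorem 3

Suppose first that $a<2$. Take $\hat f_n^a=\hat f_{\rho_n}$ and put $\lambda_n=\Lambda(\rho_n)=n^{-(s+\kappa)/(1+2s)}$. Then $\lambda_n^{s/(s+\kappa)}=\rho_n$, and (i) follows from Proposition 2.

For (ii), Proposition 1 gives $Q_f(\mu_n)\le CT\rho_n$ for all $f\in\Theta$, where $\mu_n=(KT)^{1-2\kappa}\lambda_n$. Given $0<\lambda\le1$, let $n$ be the first index with $\mu_n\le\lambda$. The ratio $\lambda/\mu_n$ is bounded, and $Q_f(\lambda)/\lambda$ is non-increasing in $\lambda$. Therefore

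$$Q_f(\lambda)\le\frac\lambda{\mu_n}Q_f(\mu_n)\le M\lambda^{s/(s+\kappa)}, \tag{14}$$

with $M$ independent of $f$ and $\lambda$.

For (iii), it remains to show that the risk bound at $f$ implies (9) for some $M$. Constants may now depend on $f$. Put $\nu_i=\lambda_{2^i}/2$, a geometric sequence, and

$$\mathcal K_i=\{(j,k):\nu_{i+1}2^{\kappa j}<h_{jk}\le\nu_i2^{\kappa j}\},\qquad i\ge0.$$

Take $n=2^i$. If $(j,k)\in\mathcal K_i$ and $\sigma_j\ge\rho_n$, then (12) discards this coefficient whenever $|\xi_{jk}|\le1/2$, an event of probability greater than $1/3$. When it is discarded, (1) gives $h_{jk}\le A^2\mathcal M(\hat f_n^a-f)$ on $G_{jk}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. By geometric growth and bounded overlap,

$$\sum_{(j,k)\in\mathcal K_i\text{ discarded}}(\nu_i2^{\kappa j})^p1_{G_{jk}}\le C\,\mathcal M(\hat f_n^a-f)^p.$$

Integrate, use the boundedness of $\mathcal M$ on $L_p$ for $p>1$, and take expectations. The levels with $\sigma_j<\rho_n$ contribute at most $C\rho_n^p$ in any case. We obtain

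$$\sum_{(j,k)\in\mathcal K_i}2^{j(\kappa p-1)}\le C\nu_i^{-p}\rho_n^p\le C\nu_i^{-q}.$$

Only finitely many heights exceed $\nu_02^{\kappa j}$. Adding their contribution to those of $\mathcal K_0,\ldots,\mathcal K_{i-1}$ gives $Q_f(\nu_i)^p\le C\nu_i^{p-q}$. We conclude as in (14).

Now let $a=2$. Take $\hat f_n^2=\hat E_j$, with $j$ largest such that $2^j\le n^{1/(1+2s)}$. Then (i) follows from (13). Part (iii) follows from Jensen's inequality, because this $j$ takes every non-negative integer value as $n$ varies.

For (ii), let $2^j\ge(KT)^2$ and choose $n=\lfloor(2^j/(KT)^2)^{1+2s}\rfloor$. Then $KT\rho_n\le\sigma_j\le C2^{-js}$. Proposition 1(ii) and (3) give $\|E_{j+1}f-E_jf\|_p\le C2^{-js}$ on $\Theta$. The finitely many other levels are controlled by the $L_2$ bound on $\Theta$. Summing over the levels completes the proof. □

## 5. Applications and comparison with the classical rates

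Let $r_n(\Theta,a)$ be the infimum of the $\rho$ for which some estimator is $(a,\rho)$-accurate at every $f\in\Theta$.

### 5.1. Besov balls

Consider the symmetric set

$$\Theta_{s,r}=\Big\{f:\ \Big|\int f\Big|\le1,\quad2^{-j}\sum_kh_{jk}^r\le2^{-jsr}\text{ for all }j\Big\}.$$

**Corollary 2.** *Let $1\le p,r<\infty$, $s>1/r$, $0<a\le2$ and $q=p/(1+(2-a)s)$. As $n\to\infty$,*

$$r_n(\Theta_{s,r},a)\asymp\begin{cases}n^{-s/(1+2s)}&\text{if }r>q,\text{ or }r=q\text{ and }a=2,\\[2pt] n^{-s/(1+2s)}(\log n)^{1/(r(1+2s))}&\text{if }r=q\text{ and }a<2,\\[2pt] n^{-(s-1/r+1/p)/(1+2s-2/r+a/p)}&\text{if }r<q.\end{cases}$$

**Proof.** Put $s'=s-1/r+1/p$, and suppose first that $a<2$. For small $\lambda$, let $H_j=\lambda2^{\kappa j}$, and define real numbers $j_0<j_1$ by $H_{j_0}=2^{-sj_0}$ and $H_{j_1}=2^{-(s-1/r)j_1}$. Then $j_1-j_0\asymp\log(1/\lambda)$.

On $\Theta_{s,r}$, the number of heights exceeding $H_j$ is at most $2^j\min\{1,(2^{-js}/H_j)^r\}$, and is zero for $j\ge j_1$. Conversely, at every level $j_0\le j\le j_1-2$ we may place $\lfloor2^j(2^{-js}/2H_j)^r\rfloor\ge1$ coefficients of height $2H_j$. Hence $Q^*(\lambda)=\sup_{f\in\Theta_{s,r}}Q_f(\lambda)$ satisfies

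$$Q^*(\lambda)^p\asymp\lambda^{p-r}\sum_{j_0\le j\le j_1}2^{j(\kappa+s)(q-r)}.$$

According as $r>q$, $r=q$ or $r<q$, the order of $Q^*(\lambda)$ is therefore

$$\lambda^{s/(s+\kappa)},\qquad\lambda^{s/(s+\kappa)}\log^{1/p}(1/\lambda),\qquad\lambda^{s'/(s-1/r+\kappa)}.$$

Let $\rho^\circ$ be the rate in the statement. Substitution shows that $Q^*(\Lambda(\rho^\circ))\asymp\rho^\circ$. Also $\rho^\circ\ge n^{-1/2}$ for large $n$; in the third case this holds because $p>r+(2-a)sr>2-a$. Proposition 2 now gives the upper bound.

For the lower bound, fix $0<\zeta\le1/K$ and suppose that $(a,\zeta\rho^\circ)$-accuracy is possible on $\Theta_{s,r}$. The number $\Lambda(K\zeta\rho^\circ)$ tends to zero and is at least $\Lambda(\rho^\circ)$. For large $n$, Proposition 1 then gives $c\rho^\circ\le C\zeta\rho^\circ$, with $c,C$ independent of $\zeta$. This is false for small $\zeta$.

If $a=2$, put $v=\min(s,s')$. The supremum of $(2^{-j}\sum_kh_{jk}^p)^{1/p}$ over $\Theta_{s,r}$ is $2^{-jv}$. By (3) and (13), the rate $n^{-v/(1+2v)}$ is attained. Conversely, we may assume $\rho\ge n^{-1/2}$ and apply Proposition 1(ii) at the first level with $\sigma_j\ge K\rho$. This gives $(n\rho^2)^{-v}\le C\rho$, which is the matching lower bound. □

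**Remark.** Without a tail constraint, the elbow between the dense and sparse rates lies at $r=p/(1+2s)$. For linear estimators it lies at $r=p$ (Donoho *et al.* 1996; Lepski *et al.* 1997). As $a$ increases from 0 to 2, the elbow passes through every intermediate value. In particular, if $s>1/r$ and $p/(1+2s)<r<p$, the minimax rate $n^{-s/(1+2s)}$ on $\Theta_{s,r}$ is compatible with tails of order $a$ exactly when

$$a<2-\frac{p-r}{rs}.$$

### 5.2. Functions of bounded variation

Let $\Theta_{BV}$ consist of the functions on $[0,1)$ with $|f|\le1$ and total variation at most 1. Under $L_2$ loss, the minimax rate is $n^{-1/3}$ and the linear minimax rate is $n^{-1/4}$ (Donoho and Johnstone 1998). The following statement involves no basis.

**Corollary 3.** *For $p=2$ and $\eta=1/8$,*

$$r_n(\Theta_{BV},a)\asymp\begin{cases}n^{-1/3}&\text{if }0<a\le1,\\ n^{-1/(2+a)}&\text{if }1\le a\le2.\end{cases}$$

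**Proof.** Use the Haar basis. Then $h_{jk}$ is at most half the variation of $f$ on the dyadic interval $S_{jk}$.

Let $1\le a<2$, so that $\kappa\ge1$. We need a simple case of the weak-type estimates of Cohen *et al.* (2003). The intervals with $h_{jk}>\lambda2^{\kappa j}$ form a finite family, and their levels satisfy $2^{\kappa j}<1/\lambda$. Each contains a minimal member of the family, and the minimal members are disjoint. Summing over the ancestors of each minimal member gives

$$Q_f(\lambda)^2\le2\lambda^2\sum_{\text{minimal}}2^{j(2\kappa-1)}\le2\lambda\sum_{\text{minimal}}h_{jk}2^{j(\kappa-1)}\le\lambda^{1/\kappa}.$$

Since $\Lambda(\rho)^{1/(2\kappa)}=n^{-1/2}\rho^{-a/2}$, Proposition 2 with $\rho=n^{-1/(2+a)}$ proves the upper bound. For $a<1$, use the estimator constructed for $a=1$. For $a=2$, use (13) and $\|E_jf-f\|_2\le C2^{-j/2}$.

For the lower bounds, note that $\Theta_{BV}$ contains the symmetric set of mean-zero functions having at most one non-zero level, with $\sum_kh_{jk}\le1/4$. Let $a<2$ and let $\lambda$ be small. A single height $1/4$, at the last level with $\lambda2^{\kappa j}<1/4$, gives $Q_f(\lambda)\ge c\lambda^{1/(2\kappa)}$. A full level of heights $2^{-j}/4$, at the last level with $\lambda2^{\kappa j}<2^{-j}/4$, gives $Q_f(\lambda)\ge c\lambda^{1/(1+\kappa)}$. As in Corollary 2, Proposition 1(i) yields the lower bounds $cn^{-1/(2+a)}$ and $cn^{-1/3}$. For $a=2$, a single height $1/4$ and Proposition 1(ii) give $(n\rho^2)^{-1/2}\le C\rho$, that is, $\rho\ge cn^{-1/4}$. □

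## References

Autin, F., Picard, D. and Rivoirard, V. (2006) Large variance Gaussian priors in Bayesian nonparametric estimation: a maxiset approach. *Math. Methods Statist.*, **15**, 349–373.

Brown, L.D. and Low, M.G. (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**, 2524–2535.

Cai, T.T. and Low, M.G. (2005) Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.*, **33**, 184–213.

Cai, T.T., Low, M.G. and Zhao, L.H. (2007) Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli*, **13**, 1–19.

Cohen, A., DeVore, R. and Hochmuth, R. (2000) Restricted nonlinear approximation. *Constr. Approx.*, **16**, 85–113.

Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. (2001) Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.*, **11**, 167–191.

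Cohen, A., Dahmen, W., Daubechies, I. and DeVore, R. (2003) Harmonic analysis of the space BV. *Rev. Mat. Iberoamericana*, **19**, 235–263.

Delyon, B. and Juditsky, A. (1996) On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, **3**, 215–228.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016) Sub-Gaussian mean estimators. *Ann. Statist.*, **44**, 2695–2725.

Donoho, D.L. and Johnstone, I.M. (1998) Minimax estimation via wavelet shrinkage. *Ann. Statist.*, **26**, 879–921.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996) Density estimation by wavelet thresholding. *Ann. Statist.*, **24**, 508–539.

Goldenshluger, A. and Lepski, O. (2009) Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields*, **143**, 41–71.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015) On adaptive posterior concentration rates. *Ann. Statist.*, **43**, 2259–2295.

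Kerkyacharian, G. and Picard, D. (2000) Thresholding algorithms, maxisets and well-concentrated bases. *Test*, **9**, 283–344.

Kerkyacharian, G. and Picard, D. (2002) Minimax or maxisets? *Bernoulli*, **8**, 219–253.

Lepski, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997) Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, **25**, 929–947.
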